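\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\us}{\underline{\sigma}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Linear Speedup at the Last Iterate: Sharp Second-Order Guarantees for Decentralized Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient recursions escape strict saddle-points in a time inversely proportional to the number of agents $K$. The resulting guarantees state that the network visits a second-order stationary point at some unknown time. They do not describe the models that the agents hold when the recursion is stopped. In this work, we give such a description for the diffusion strategy with constant step-size, under smooth gradient noise with a Gaussian component. For any cost that is bounded below, with Lipschitz gradient and Hessian, the \emph{last} iterate of \emph{every} agent is $\epsilon$-second-order stationary after $\widetilde O(\epsilon^{-28/5}/K)$ iterations. Under a mild growth condition, the same holds at each iteration beyond $\widetilde O(\epsilon^{-16/3}/K)$. Both bounds apply to an explicit range of network sizes. Both are sharp up to logarithmic factors in fixed dimension: no constant step-size and no choice of weights does better, even at a fusion center.
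\end{abstract}

\section{Introduction and Related Work}
Let $K$ agents hold non-convex risks $J_k(w)=\E Q_k(w;x_k)$, with $w\in\R^M$, and suppose they wish to minimize
\begin{equation}
J(w)\triangleq\sum_{k=1}^K p_kJ_k(w),\qquad p_k>0,\quad \sum_{k=1}^Kp_k=1.
\end{equation}
A fusion center would descend along the $p$-weighted average of $K$ stochastic gradients. The diffusion strategy~\cite{Sayed14} replaces this average by exchanges among neighbors:
\begin{subequations}\label{eq:diffusion}
\begin{align}
\phi_{k,i}&=w_{k,i-1}-\mu\,\widehat{\nabla J}_k(w_{k,i-1}),\label{eq:adapt}\\
w_{k,i}&=\sum_{\ell=1}^K a_{\ell k}\,\phi_{\ell,i}.
\end{align}
\end{subequations}
The non-negative matrix $A=[a_{\ell k}]$ satisfies $A^\T\one=\one$ and $Ap=p$. The fusion center is the special case $A=p\one^\T$. If agent $k$ has noise level $\sigma_k$, the relevant quantities are the aggregate noise power and the normalized step-size:
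\begin{equation}
\bs^2\triangleq\sum_{k=1}^Kp_k^2\sigma_k^2,\qquad \theta\triangleq\mu\bs^2 .
\end{equation}
For uniform weights and noise levels, $\bs^2=\sigma^2/K$.

Vlaski and Sayed~\cite{VS20} showed that the centroid $\sum_kp_kw_{k,i}$ leaves a saddle-point of curvature $-\tau$ in $\widetilde O(\bs^2/(\theta\tau))$ iterations, which is a linear speedup in $K$. They deduced that it visits a point with $\|\nabla J\|^2=O(\theta)$ and $\nabla^2J\succeq-\tau I$ at some time before
\begin{equation}\label{eq:old}
\widetilde O\big(\bs^4\,\theta^{-3}\tau^{-1}\big).
\end{equation}
For gradient tolerance $\epsilon$ and $\tau\asymp\sqrt\epsilon$, this is of order $\epsilon^{-13/2}$. The time of the visit is random, and the network may move on afterwards. In contrast, the strongly-convex theory that motivates~\cite{VS20} bounds the error of each agent at each sufficiently late iteration~\cite{Sayed14}.

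This work establishes a second-order guarantee of the latter kind and determines its cost. Let $\delta$ and $\rho$ be the Lipschitz constants of gradient and Hessian, $\Delta$ the initial suboptimality, and $\kappa$ the noise condition number defined in~\eqref{eq:kappa}. We prove the following.
\begin{enumerate}
\item With high probability, all agents satisfy $\|\nabla J(w_{k,n})\|\le\epsilon$ and $\nabla^2J(w_{k,n})\succeq-\widetilde O(\sqrt{\rho\epsilon})I$ at the prescribed iteration
\begin{equation}\label{eq:rateA}
n=\widetilde O\big(\kappa^{14/5}\,\bs^2\Delta^{12/5}\rho^{6/5}\epsilon^{-28/5}\big).
\end{equation}
\item Under a growth condition, this holds at each iteration beyond
\begin{equation}\label{eq:rateB}
n^o=\widetilde O\big(\kappa^{2}\,\bs^2\Delta^{2}(\rho\delta)^{2/3}\epsilon^{-16/3}\big).
\end{equation}
Equivalently, the accuracy $O(\theta)$ of~\cite{VS20} holds at each time after $\widetilde O(\bs^2\theta^{-8/3})$. For small $\theta$, this is earlier than the bound~\eqref{eq:old} on the first visit.
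\item For fixed $\kappa$, both counts are sharp in all the other displayed parameters, up to logarithms.
\end{enumerate}
The main step shows that the network loses track of time while it idles near second-order stationary points. Its laws at times $n$ and $n+\ell$ then nearly coincide for a long range of $\ell$, so that statements about time averages transfer to the single time $n$.

Our noise conditions are stronger than those of~\cite{VS20} in two respects, described in Section~\ref{sec:model}. We have $\kappa\ge M$, and we do not claim that the powers of $\kappa$ are optimal.

\subsection{Related Works}
Linear speedup towards first-order stationarity is known in expectation~\cite{Lian17} and with high probability~\cite{Armacki26}, and unequal noise levels are studied in~\cite{Chen26}. Second-order guarantees for diffusion originate in~\cite{VS21,VS20}. For a single agent, perturbed stochastic gradient descent visits a second-order stationary point within $\widetilde O(\epsilon^{-4})$ iterations~\cite{Jin21}, and an adaptively chosen average of iterates needs $\widetilde O(\epsilon^{-7/2})$~\cite{Fang19}. Variance reduction gives $\widetilde O(\epsilon^{-3})$ over networks~\cite{Xian23}. These faster rates concern a best, random or adaptively selected point. Theorem~\ref{th:lower} shows that none of them can hold for the last iterate of~\eqref{eq:diffusion}.

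Last-iterate rates for local models are available under convexity~\cite{Sayed14,Wu26}. Without convexity, Drori and Shamir~\cite{Drori20} proved that no dimension-free bound on the gradient at a prescribed iterate exists, even with Lipschitz Hessians. Their example places a steep descent where the iterate is expected to be. Some non-degeneracy of the noise, and some dependence on $M$, are therefore unavoidable. We are not aware of a published non-asymptotic second-order guarantee at a prescribed iterate for general smooth non-convex costs, even for $K=1$.

Several of our tools are borrowed. Splitting the noise according to the sign of the Hessian is due to~\cite{Fang19}; we turn that idea into a one-step Lyapunov function. Detecting negative curvature with two coupled trajectories is due to~\cite{Jin17}. Lemma~\ref{lem:merge} is a coupling by change of measure in the manner of~\cite{ATW06}. The random walk of time lags in Theorem~\ref{th:shift} adapts Ornstein's coupling and the zero-two law~\cite{OS70,Lindvall92}. The lower bound combines the device of~\cite{Drori20} with a Brownian ratchet~\cite{Reimann02}. That anisotropic gradient noise creates currents was observed in~\cite{Chaudhari18}.

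\section{Modeling Conditions}\label{sec:model}
All agents start from the same point $w_0$, with $J(w_0)-J^o\le\Delta$, where $J^o=\inf J$.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $J_k$ has a $\delta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\nabla J_k(w)-\nabla J_\ell(w)\|\le G$ for all $k,\ell,w$.
\end{assumption}

\begin{assumption}[\textbf{Gradient noise process}]
At iteration $i$, agent $k$ uses $\widehat{\nabla J}_k(w)=\nabla J_k(w)+s_{k,i}(w)$, where
\[
s_{k,i}(w)=\xi_k(w;x_{k,i})+g_{k,i},\qquad \E\,\xi_k(w;x_{k,i})=0,\qquad \E\|s_{k,i}(w)\|^4\le\sigma_k^4 .
\]
The variables $x_{k,i}$ and $g_{k,i}$ are mutually independent, and their laws do not depend on $i$.
\end{assumption}

\begin{assumption}[\textbf{Mean-square Lipschitz noise}]\label{as:ms}
For all $k,w,w'$,
\[
\E\|\xi_k(w;x_{k,i})-\xi_k(w';x_{k,i})\|^2\le\delta^2\|w-w'\|^2 .
\]
\end{assumption}

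\begin{assumption}[\textbf{Gaussian component}]\label{as:gauss}
$g_{k,i}\sim\mathcal N(0,\us_k^2I)$ with $\us_k>0$.
\end{assumption}

\noindent Assumptions~\ref{as:ms} and~\ref{as:gauss} strengthen the continuity and the lower bound that~\cite{VS20} imposes on the noise covariance. The first holds when the sample gradients are Lipschitz, as assumed in~\cite{Fang19}. The second can be arranged by adding isotropic noise, as suggested in~\cite{VS20}. The data noise $\xi_k$ may be anisotropic and state-dependent, and needs only four moments.

For a block vector $X=(x_1,\dots,x_K)$ we write
\[
\|X\|^2=\sum_kp_k\|x_k\|^2,\qquad \bar X=\sum_kp_kx_k,\qquad X^\perp=X-\one\otimes\bar X,\qquad (\mathcal AX)_k=\sum_\ell a_{\ell k}x_\ell .
\]
Then $\|X\|^2=\|\bar X\|^2+\|X^\perp\|^2$, and $\mathcal A$ preserves $\bar X$ and fixes $\one\otimes\bar X$.

\begin{assumption}[\textbf{Mixing}]\label{as:mix}
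For some $\gamma\in(0,1]$ and all $X$, $\|\mathcal AX^\perp\|\le(1-\gamma)\|X^\perp\|$.
\end{assumption}

\noindent For symmetric $A$, one can take $1-\gamma$ to be the second largest eigenvalue modulus. By the equality case of Jensen's inequality, the assumption also holds on every strongly connected directed graph with all $a_{kk}>0$.

Fix a failure probability $\eta\in(0,1/4)$ and define
\begin{gather}
\kappa\triangleq\frac{\bs^2}{\min_kp_k\us_k^2},\qquad
\chi\triangleq\frac{\big(G+(\sum_kp_k\sigma_k^2)^{1/2}\big)^2}{\gamma^2\bs^2}\ \ge\ \frac1{\gamma^2},\label{eq:kappa}\\
\lambda_\star\triangleq(\rho^2\theta)^{1/3},\qquad m_\star\triangleq\frac1{\mu\lambda_\star},\qquad
\iota\triangleq3+\log(1+\kappa m_\star),\qquad \Lambda\triangleq\frac\iota\eta .
\end{gather}
Here $m_\star$ is the time scale on which the noise moves the centroid far enough for changes in the Hessian to matter. It satisfies $\rho^2\mu^3\theta\,m_\star^3=1$.

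Throughout Sections~\ref{sec:analysis} and~\ref{sec:compare}, Assumptions~\ref{as:smooth}--\ref{as:mix} hold and the step-size satisfies
\begin{equation}\label{eq:small}
C_\star\kappa\Lambda^4\lambda_\star\le\delta,\qquad \chi\mu\delta\le\min\Big\{\min_kp_k,\ \frac{\lambda_\star}{\delta}\Big\},
\end{equation}
where $C_\star$ is a sufficiently large absolute constant. Both inequalities hold for all small $\mu$. They imply
\begin{equation}\label{eq:conseq}
\mu\delta\le\gamma/4,\qquad \chi\mu^2\delta^2\le1/m_\star,\qquad m_\star\ge C_\star\kappa\chi\Lambda^4 .
\end{equation}
The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants that do not depend on $C_\star$. In our results, $\widetilde O$ also hides powers of $\Lambda$.

\section{Convergence Analysis}\label{sec:analysis}
The network state $W_i=(w_{1,i},\dots,w_{K,i})$ is a Markov chain. We denote its kernel by $P$, expectation from the initial state $W$ by $\E_W$, and expectation given the past up to time $i$ by $\E_i$. The centroid is $w_i=\bar W_i$, and $\Delta_i\triangleq\E J(w_i)-J^o$.

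\subsection{Noise Variance Relations}
The centroid obeys
\begin{equation}\label{eq:centroid}
w_{i+1}=w_i-\mu\big(\nabla J(w_i)+d_i+s_{i+1}\big),
\end{equation}
where $d_i=\sum_kp_k(\nabla J_k(w_{k,i})-\nabla J_k(w_i))$ and $s_{i+1}=\sum_kp_ks_{k,i+1}(w_{k,i})$. The first lemma collects standard estimates of the type used in~\cite{VS21,VS20}.

\begin{lemma}[\textbf{Variance and disagreement}]\label{lem:basic}
For all $i$,
\begin{gather}
\E_i\|s_{i+1}\|^2\le\bs^2,\quad \E_i\|s_{i+1}\|^4\le3\bs^4,\quad \E\|W_i^\perp\|^2\le4\chi\mu\theta,\quad \E\|d_i\|^2\le4\theta\lambda_\star,\\
\Delta_{i+1}\le\Delta_i-\tfrac\mu2\E\|\nabla J(w_i)\|^2+\mu\delta\theta .\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
The first two bounds follow by expanding the powers and using independence across agents. The block vector of local gradients is within $\delta\|W_i^\perp\|+G$ of $\one\otimes\nabla J(w_i)$. Hence $e_i=(\E\|W_i^\perp\|^2)^{1/2}$ satisfies
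\[
e_{i+1}\le(1-\gamma)(1+\mu\delta)e_i+\mu\gamma\bs\sqrt\chi\le(1-\gamma/2)e_i+\mu\gamma\bs\sqrt\chi ,\qquad e_0=0 .
\]
This gives the third bound. The fourth follows from $\|d_i\|\le\delta\|W_i^\perp\|$ and~\eqref{eq:small}. Finally, smoothness and $\mu\delta\le1$ give
\[
\E_iJ(w_{i+1})\le J(w_i)-\tfrac\mu2\|\nabla J(w_i)\|^2+\tfrac\mu2\|d_i\|^2+\tfrac12\mu\delta\theta,
\]
and $4\lambda_\star\le\delta$.
\end{proof}

The noise term in~\eqref{eq:descent} is proportional to the largest curvature $\delta$. We need to replace $\delta$ by the much smaller $\lambda_\star$, and do so with the following matrix function.

\begin{lemma}[\textbf{Smoothed negative part}]\label{lem:matrix}
For $\lambda>0$ and symmetric $H$ with $\|H\|\le\delta$, let $B(H)=(H^2+\lambda^2I)^{1/2}$ and $N(H)=B(H)-H$. Let $\Pi(H)$ project onto the eigenvectors of $H$ with non-negative eigenvalues. Then $N\succeq0$, $N^2\preceq2BN$ and $\Pi N\Pi\preceq\lambda I$. For two such matrices,
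\[
\|N(H)-N(H')\|\le\big(3+\log^+(\delta/\lambda)\big)\|H-H'\| .
\]
\end{lemma}
\begin{proof}
The first three claims are scalar inequalities on the spectrum; in particular $N^2=2BN-\lambda^2I$. For the last, let $\omega^2=\lambda^2+t^2$ and $R_t(H)=(H^2+\omega^2I)^{-1}$. Then
\begin{gather*}
B(H)=\frac2\pi\int_0^\infty\big(I-t^2R_t(H)\big)\,dt,\\
R_t(H)-R_t(H')=R_t(H)\big[H(H'-H)+(H'-H)H'\big]R_t(H').
\end{gather*}
We have $\|R_t\|\le\omega^{-2}$ and $\|HR_t(H)\|\le\min\{1/(2\omega),\delta/\omega^2\}$. So $B$ has Lipschitz constant at most
\[
\frac2\pi\int_0^\infty\min\Big\{\frac1\lambda,\frac1t,\frac{2\delta}{t^2}\Big\}\,dt\le2+\log^+(\delta/\lambda).\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Diffusive motion}]\label{th:motion}
For all integers $i_0\ge0$, $1\le j\le m_\star/\iota$ and $S\ge j$,
\begin{equation}\label{eq:motion}
\frac1S\sum_{i=i_0}^{i_0+S-1}\E\|w_{i+j}-w_i\|^2\lesssim\mu\theta j+\frac{\mu j^2\Delta_{i_0}}S .
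\end{equation}
Moreover, for all $n$,
\begin{equation}\label{eq:height}
\Delta_n\lesssim\Delta+\iota\theta n/m_\star+\delta\mu\theta m_\star .
\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda=1/(4\mu j)$ and $R^2=\theta/\lambda=4\mu\theta j$. Since $\lambda\ge\iota\lambda_\star/4$,
\begin{equation}\label{eq:scales}
\iota\rho R\le8\lambda,\qquad \mu\theta\le R^2,\qquad \E\|d_i\|^2\lesssim\theta\lambda=\lambda^2R^2 .
\end{equation}
Also $\delta/\lambda\le m_\star$, so the Lipschitz constant in Lemma~\ref{lem:matrix} is at most $\iota$.

\emph{Auxiliary sequences.} Start from $u_{i_0}=b_{i_0}=0$, and let $y_i=w_i-u_i$ and $z_i=y_i-b_i$. Let $B_i,N_i,\Pi_i$ be the matrices of Lemma~\ref{lem:matrix} for $H_i=\nabla^2J(z_i)$, and let $\Pi_i^-=I-\Pi_i$. Define
\[
u_{i+1}=(I-\mu B_i)u_i-\mu\Pi_is_{i+1},\qquad b_{i+1}=(1-\mu\lambda)b_i-\mu\Pi_i^-s_{i+1}.
\]
With $v_i=\nabla J(w_i)+d_i-B_iu_i$, recursion~\eqref{eq:centroid} gives
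\begin{equation}\label{eq:yz}
y_{i+1}=y_i-\mu v_i-\mu\Pi_i^-s_{i+1},\qquad z_{i+1}=z_i-\mu v_i+\mu\lambda b_i .
\end{equation}
In particular, $z_{i+1}$ and $N_{i+1}$ are known at time $i$. Taylor expansion gives
\begin{equation}\label{eq:v}
\nabla J(y_i)=v_i+N_iu_i-r_i,\qquad \|r_i\|\le\rho\|u_i\|\big(\|u_i\|+\|b_i\|\big)+\|d_i\| .
\end{equation}
Since $\mu\lambda I\preceq\mu B_i\preceq I/2$, both $u_i$ and $b_i$ contract by a factor $1-\mu\lambda$ before the noise is added. Their second moments are thus at most $\mu^2\bs^2/(\mu\lambda)=R^2$. For centered $\zeta$,
\[
\E\|x+\zeta\|^4\le\|x\|^4+8\|x\|^2\E\|\zeta\|^2+3\E\|\zeta\|^4,
\]
so their fourth moments are at most $17R^4$.

\emph{Lyapunov function.} Let $\Psi_i=J(y_i)-J^o+u_i^\T N_iu_i\ge0$. We drop the index $i$ on right-hand sides. By~\eqref{eq:v} and $\mu\delta\le1/4$,
\[
J(y_i-\mu v_i)\le J(y)-\tfrac{3\mu}8\|v\|^2+\tfrac\mu2\|Nu\|^2+\mu\|v\|\|r\| .
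\]
We have $\Pi_i^-H_i\Pi_i^-\preceq0$ and $\|y_i-\mu v_i-z_i\|\le\|b_i\|+\mu\|v_i\|$. A second-order expansion in the noise therefore yields
\[
\E_iJ(y_{i+1})\le J(y-\mu v)+\tfrac12\mu\theta\rho\big(\|b\|+\mu\|v\|+\sqrt{\mu\theta}\big).
\]
The matrices $B_i$ and $N_i$ commute, and $(I-\mu B_i)^2\preceq I-\mu B_i$. Lemma~\ref{lem:matrix} and~\eqref{eq:yz} give
\begin{align*}
\E_i\,u_{i+1}^\T N_iu_{i+1}&\le u^\T Nu-\tfrac\mu2\|Nu\|^2+\mu\theta\lambda,\\
\E_i\,u_{i+1}^\T(N_{i+1}-N_i)u_{i+1}&\le\mu\iota\rho\big(\|v\|+\lambda\|b\|\big)\big(\|u\|^2+\mu\theta\big).
\end{align*}
Add these four inequalities. The terms in $\|Nu\|^2$ cancel. Apply Young's inequality to the terms linear in $\|v\|$, take expectations, and use the moment bounds and~\eqref{eq:scales}:
\begin{align}
\E\Psi_{i+1}-\E\Psi_i+\tfrac\mu4\E\|v_i\|^2
&\lesssim\mu\big(\theta\lambda+\E\|d_i\|^2+\iota^2\rho^2R^4+\iota\rho\lambda R^3+\theta\rho R\big)\notag\\
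&\lesssim\mu\theta\lambda=\frac\theta{4j}.\label{eq:lyap}
\end{align}

\emph{Conclusion.} Since $\E\Psi_{i_0}=\Delta_{i_0}$, summing gives $\mu\sum_{i=i_0}^{i_0+2S-1}\E\|v_i\|^2\lesssim\Delta_{i_0}+S\theta/j$. By~\eqref{eq:yz} and $w_i=y_i+u_i$,
\[
\E\|w_{i+j}-w_i\|^2\lesssim\mu^2j\sum_{t=i}^{i+j-1}\E\|v_t\|^2+\mu\theta j .
\]
Averaging over $i$ proves~\eqref{eq:motion}. Next, $\|\nabla J\|^2\le2\delta(J-J^o)$ implies $J(w_n)-J^o\le2\Psi_n+\delta\|u_n\|^2$. Summing~\eqref{eq:lyap} with $i_0=0$ and $j=\lfloor m_\star/\iota\rfloor$ proves~\eqref{eq:height}.
\end{proof}

\subsection{Space Decomposition}
We classify models by their gradient and curvature, and network states by how far the recursion moves from them.

\begin{definition}[Stationarity and mobility]
Let $\nu(w)=\max\{0,-\lambda_{\min}(\nabla^2J(w))\}$, and define
\begin{align}
\mathcal M(\epsilon)&\triangleq\big\{w:\ \|\nabla J(w)\|\le\epsilon,\ \ \nu(w)\le\iota\sqrt{\rho\epsilon}\big\},\\
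q_m(W)&\triangleq\mu\rho\sum_{j=0}^{m-1}\E_W\|W_j-\one\otimes\bar W\| .
\end{align}
\end{definition}

\noindent The set $\mathcal M(\epsilon)$ consists of the approximate second-order stationary points. Theorem~\ref{th:motion} shows that the mobility $q_m$ is small at most times. Indeed, combine~\eqref{eq:motion} with Lemma~\ref{lem:basic}, $\chi\le m_\star$ and $\mu\rho\sqrt{\mu\theta m_\star}=1/m_\star$. For $m\le\min\{S,m_\star/\iota\}$ this gives
\begin{equation}\label{eq:qavg}
\frac1S\sum_{i=i_0}^{i_0+S-1}\E\,q_m(W_i)\lesssim\frac m{m_\star}+\rho\mu^2m^2\sqrt{\frac{\Delta_{i_0}}{\mu S}} .
\end{equation}

States of small mobility are studied by comparing two copies of the network. We will use the following consequence of Assumption~\ref{as:gauss}. Adding a block vector $U$ to the output of~\eqref{eq:adapt} amounts to shifting the variables $g_{k,i}$, at a cost in Kullback--Leibler divergence of
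\begin{equation}\label{eq:kl}
\sum_k\frac{\|U_k\|^2}{2\mu^2\us_k^2}\le\frac{\kappa\|U\|^2}{2\mu\theta}.
\end{equation}

\begin{lemma}[\textbf{Two copies}]\label{lem:two}
Fix states $X,Y$ and a point $w$. Let $D=Y-X$, $\nu=\nu(w)$, and
\[
\omega=\mu\rho\big(\|X-\one\otimes w\|+\|Y-\one\otimes w\|\big).
\]
Apply~\eqref{eq:adapt} to both states with the same samples. Let $D'$ be the difference of the outputs, which does not depend on the Gaussian samples, and let $D^+=\mathcal AD'$. Then
\begin{gather}
\E\|D'\|^2\le2\|D\|^2,\qquad \E\|D^+\|^2\le(1+\mu\nu)^2e^{2\omega+5/m_\star}\|D\|^2,\label{eq:two1}\\
\E\|(D^+)^\perp\|\le(1-\gamma)\|D^\perp\|+2\mu\delta\|D\|,\label{eq:two2}\\
\big\|\E\overline{D^+}-(I-\mu\nabla^2J(w))\bar D\big\|\le\omega\|D\|+\mu\delta\|D^\perp\|,\qquad
\E\|D^+-\E D^+\|^2\le\mu^2\delta^2\|D\|^2 .\label{eq:two3}
\end{gather}
\end{lemma}
\begin{proof}
We have $D_k'=(I-\mu H_k)D_k-\mu\zeta_k$, where $H_k$ is the mean of $\nabla^2J_k$ on the segment $[x_k,y_k]$. By Assumption~\ref{as:ms}, $\E\zeta=0$ and $\E\|\zeta\|^2\le\delta^2\|D\|^2$. Also $\mu\|\sum_kp_kH_k-\nabla^2J(w)\|\le\omega$. All claims except the second in~\eqref{eq:two1} follow directly.

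For that claim, note that
\[
\begin{pmatrix}\|\E\overline{D^+}\|\\ \|\E(D^+)^\perp\|\end{pmatrix}\le
\begin{pmatrix}1+\mu\nu+\omega&\mu\delta\\ \mu\delta&1-\gamma/2\end{pmatrix}
\begin{pmatrix}\|\bar D\|\\ \|D^\perp\|\end{pmatrix}.
\]
The diagonal entries differ by at least $\gamma/2$, so the matrix has norm at most $1+\mu\nu+\omega+2\mu^2\delta^2/\gamma$. Square this, add the variance from~\eqref{eq:two3}, and use $\mu^2\delta^2/\gamma\le1/m_\star$.
\end{proof}

\begin{lemma}[\textbf{Merging nearby states}]\label{lem:merge}
If $1\le m\le m_\star$ and $\mu m\,\nu(\bar W)\le1$, then for every state $W'$,
\[
\TV\big(P^m(W,\cdot),P^m(W',\cdot)\big)\le2q_m(W)+C\|W'-W\|\sqrt{\frac\kappa{\mu\theta m}} .
\]
\end{lemma}
\begin{proof}
Run $X_t$ from $W$ and $Y_t$ from $W'$ with the same samples. Define $D_t$, $\omega_t$ and $D'_{t+1}$ as in Lemma~\ref{lem:two}, with $w=\bar W$. Let $I_t$ be the indicator of $\sum_{i<t}\omega_i\le1$. For $t<m$, whenever $I_t=1$, add the control $U_t=-D'_{t+1}/(m-t)$ to the adaptation step of $Y$.

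Put $Z_t=D_t/(m-t)$. If $I_t=1$ and $t<m-1$, then $Z_{t+1}=\mathcal AD'_{t+1}/(m-t)$. By~\eqref{eq:two1}, the process
\[
I_t\|Z_t\|^2\exp\Big(-\sum_{i<t}(2\mu\nu+2\omega_i+5/m_\star)\Big),\qquad t<m,
\]
is a supermartingale. Hence $\E I_t\|Z_t\|^2\le e^9\|D_0\|^2/m^2$, and $\sum_t\E I_t\|U_t\|^2\lesssim\|D_0\|^2/m$.

The control $U_t$ depends on the past and on the current data, but not on the current Gaussian samples. The chain rule, \eqref{eq:kl} and Pinsker's inequality show that the law of $Y_m$ is within $C\|D_0\|\sqrt{\kappa/(\mu\theta m)}$ of $P^m(W',\cdot)$.

If $I_{m-1}=1$, then $X_m=Y_m$. Otherwise $\sum_{t<m}I_t\omega_t>1$. By Markov's inequality, this has probability at most
\[
2q_m(W)+\mu\rho\sum_{t<m}\E I_t\|D_t\|\le2q_m(W)+C\mu\rho m\|D_0\| .
\]
Finally, $\mu\rho m\le(\mu\theta m)^{-1/2}$ because $m\le m_\star$.
\end{proof}

\subsection{Performance Guarantees}
We first show that negative curvature forces motion.

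\begin{theorem}[\textbf{Escape from strict saddle-points}]\label{th:escape}
There are absolute constants $c_0\in(0,1/40]$ and $C_0\ge1$ such that, for every state $W$ and every $1\le m\le c_0m_\star$,
\[
q_m(W)\le c_0\quad\Longrightarrow\quad\nu(\bar W)\le\frac{C_0\iota}{\mu m}.
\]
\end{theorem}
\begin{proof}
Since $\nu\le\delta\le1/\mu$, we may assume $m\ge4$ and $\nu=\nu(\bar W)>0$. Let $e$ be a unit eigenvector of $\nabla^2J(\bar W)$ for the eigenvalue $-\nu$, and let $b=\sqrt{\mu\theta/\kappa}/10$. Run $X_t$ from $W$. Set $Y_1=X_1+\one\otimes be$, and drive $Y$ with the samples of $X$ thereafter. By~\eqref{eq:kl} and Pinsker's inequality, the laws of $(X_t)_{t\ge1}$ and $(Y_t)_{t\ge1}$ are within $1/20$ in total variation.

Use the notation of Lemma~\ref{lem:two} with $w=\bar W$. By Markov's inequality, the event
\[
\mathcal E=\Big\{\sum_{t=1}^{m-1}\omega_t\le40c_0\Big\}
\]
has probability at least $1-\frac1{20}-\frac2{20}$.

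Let $Z_t=D_t/(b(1+\mu\nu)^{t-1})$, and let $I_t$ indicate $\sum_{1\le i<t}\omega_i\le1$. By~\eqref{eq:two1},
\[
\|Z_t\|^2\exp\Big(-\sum_{1\le i<t}(2\omega_i+5/m_\star)\Big)
\]
is a non-negative supermartingale started at one. Its maximal inequality gives
\[
\E I_t\|Z_t\|^2\lesssim1\quad(t\le m),\qquad \E\max_{t\le m}I_t\|Z_t\|\lesssim1 .
\]
Since $Z_1^\perp=0$, relation~\eqref{eq:two2} gives $\E I_t\|Z_t^\perp\|\lesssim\mu\delta/\gamma$.

Consider $f_t=e^\T\bar Z_t$, with $f_1=1$. By~\eqref{eq:two3}, its increment has conditional mean at most $\omega_t\|Z_t\|+\mu\delta\|Z_t^\perp\|$ in modulus, and conditional variance at most $\mu^2\delta^2\|Z_t\|^2$. On $\mathcal E$ we have $I_t=1$ for all $t\le m$. Therefore, by~\eqref{eq:conseq},
\[
\E\big[1_{\mathcal E}\,|f_{m-1}-1|\big]\lesssim c_0+\frac{m\mu^2\delta^2}\gamma+\mu\delta\sqrt m\lesssim\sqrt{c_0}.
\]
For small $c_0$, some outcome in $\mathcal E$ thus has $f_{m-1}\ge1/2$. For this outcome $\mu\rho\|D_{m-1}\|\le\omega_{m-1}\le1$, so
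\[
(1+\mu\nu)^{m-2}\le\frac2{\mu\rho b}=20\sqrt\kappa\,m_\star^{3/2}.
\]
Taking logarithms completes the proof.
\end{proof}

Thus, for $\tau\ge C\iota\lambda_\star$, curvature $-\tau$ moves the network by a mean distance of order at least $\tau/(\rho\iota)$ within $O(\iota\bs^2/(\theta\tau))$ iterations. Up to the logarithm, this is the escape time of~\cite{VS20}. Combined with~\eqref{eq:qavg}, it controls a typical time in any long window.

\begin{theorem}[\textbf{Stationarity over a window}]\label{th:window}
Let $S\ge m_\star$ and $E=\delta\theta+\Delta_{i_0}/(\mu S)$. If $i$ is drawn uniformly from $\{i_0,\dots,i_0+S-1\}$, independently of the recursion, then $w_i\in\mathcal M(C\sqrt E/\eta)$ with probability at least $1-2\eta$.
\end{theorem}
\begin{proof}
Summing~\eqref{eq:descent} gives $\E\|\nabla J(w_i)\|^2\le2E$, so Markov's inequality handles the gradient.

For the curvature, let $m=\lfloor c\sqrt\eta/(\mu\rho^{1/2}E^{1/4})\rfloor$. Since $E\ge\delta\theta$, condition~\eqref{eq:small} gives $m/m_\star\le c(\lambda_\star/\delta)^{1/4}\le c/\Lambda$. Suppose $m\ge1$. Then~\eqref{eq:qavg} gives $\E q_m(W_i)\lesssim c\eta$. For small $c$, we have $q_m(W_i)\le c_0$ with probability at least $1-\eta$. Theorem~\ref{th:escape} then gives $\nu(w_i)\lesssim\iota(\rho\sqrt E/\eta)^{1/2}$. If $m=0$, the same bound follows from $\nu\le1/\mu$.
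\end{proof}

With $i_0=0$, this already bounds the first visit by $O(\bs^2\theta^{-2})$ iterations for fixed problem constants, in line with the single-agent rate of~\cite{Jin21}. The next theorem removes the random choice of time. It requires no ergodicity, and the chain need not have a stationary distribution.

\begin{theorem}[\textbf{Invariance under time shifts}]\label{th:shift}
There is an absolute constant $c>0$ such that, if
\begin{equation}\label{eq:nlarge}
n\ge m_\star\max\Big\{\frac\Delta\theta,\ C_\star\kappa^2\Lambda^6\Big\},\qquad S_n\triangleq\Big\lfloor\frac{c\sqrt{nm_\star}}{\kappa\Lambda^3}\Big\rfloor,
\end{equation}
then $S_n\ge m_\star$, and the laws of $W_n$ and $W_{n+\ell}$ are within $\eta$ in total variation for all $0\le\ell\le S_n$.
\end{theorem}
\begin{proof}
The small constants $c_1,c_2,c_3,c$ are chosen in this order, and $C_\star$ is chosen last. This ensures $S_n\ge m_\star$.

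\emph{Step 1: idle states.} Let $m_1=\lfloor c_1m_\star/\Lambda\rfloor$ and $m=\lfloor m_1/(C_0\iota)\rfloor$. Let $L$ be the largest power of two not exceeding $c_3\eta m/\kappa$. By~\eqref{eq:conseq},
\[
L\asymp\frac{m_\star}{\kappa\Lambda^2},\qquad \chi\iota\le L\le m .
\]
Put $\mathcal J=\{1,2,4,\dots,L\}$, so that $|\mathcal J|\lesssim\iota$. Call a state $W$ \emph{idle} if
\[
q_{m_1}(W)\le c_0\qquad\text{and}\qquad\sum_{j\in\mathcal J}\E_W\|W_j-W\|^2\le\frac{c_2\mu\theta m}\kappa .
\]
For idle $W$, Theorem~\ref{th:escape} gives $\mu m\nu(\bar W)\le1$. Since $P^{m+j}(W,\cdot)=\E_WP^m(W_j,\cdot)$ and $q_m\le q_{m_1}$, Lemma~\ref{lem:merge} gives
\begin{equation}\label{eq:overlap}
\TV\big(P^m(W,\cdot),P^{m+j}(W,\cdot)\big)\le2c_0+C\sqrt{c_2}\le\tfrac12,\qquad j\in\mathcal J .
\end{equation}

Most times are idle. Let $i$ be uniform on $\{0,\dots,n-1\}$, and note that $\Delta/n\le\theta/m_\star$. By~\eqref{eq:qavg},
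\[
\E q_{m_1}(W_i)\lesssim m_1/m_\star+(m_1/m_\star)^2\lesssim c_1\eta .
\]
By~\eqref{eq:motion} and Lemma~\ref{lem:basic},
\[
\sum_{j\in\mathcal J}\E\|W_{i+j}-W_i\|^2\lesssim\mu\theta(L+\chi\iota)\lesssim c_3\eta\,\mu\theta m/\kappa .
\]
By Markov's inequality, $W_i$ fails to be idle with probability at most $\eta/4$. Consequently, with probability at least $1-\eta/2$, at least half of $W_0,\dots,W_{n-1}$ are idle.

\emph{Step 2: a coupling with two clocks.} We build two paths $X$ and $Y$ from $W_0$, segment by segment. After each segment they occupy the same state, $X_t=Y_{t'}$, possibly at different times. Call $t+\ell-t'$ the \emph{lag}. Initially it equals $\ell$.

If the lag is zero or the common state is not idle, both paths take one common step. Otherwise they make an \emph{attempt}, as follows.
\begin{enumerate}
\item Let $j$ be the largest element of $\mathcal J$ that divides the lag.
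\item Toss a fair coin $\beta\in\{0,1\}$ and run $X$ for $m+\beta j$ steps.
\item Given only the endpoint reached, draw a conditionally independent copy of the pair (coin, segment). Call its coin $\beta'$, and append its segment to $Y$.
\end{enumerate}
Given the joint past, the two pairs (coin, segment) have the same law and the same endpoint. Given also its own coin, each segment is a $P$-path of prescribed length. Hence $X$ and $Y$ are both Markov chains with kernel $P$.

An attempt changes the lag by $(\beta-\beta')j$, which is symmetric given the past. Let $\varpi$ be the conditional probability of $\beta=1$ given the endpoint. By~\eqref{eq:overlap},
\[
\Pr\{\beta\ne\beta'\}=2\E\,\varpi(1-\varpi)\ge\E\min\{\varpi,1-\varpi\}=\tfrac12\big(1-\TV(P^m,P^{m+j})\big)\ge\tfrac14 .
\]

\emph{Step 3: the lag reaches zero.} A non-zero move of size $j<L$ makes the lag divisible by $2j$. After at most $\log_2L$ such moves, the lag is a multiple of $L$ of modulus at most $\ell+L$. Its subsequent non-zero moves form a simple random walk on $L\mathbb Z$, stopped at zero.

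Let $R=\lfloor n/(4m)\rfloor-1$. By~\eqref{eq:nlarge}, $R\gtrsim n/m_\star$ and $R\ge16\log_2L$. The probability that $R$ attempts take place and yield fewer than $R/8$ non-zero moves is at most $e^{-R/32}$. By the reflection principle, the probability that $R$ attempts take place and leave the lag non-zero is therefore at most
\[
e^{-R/32}+C\,\frac{\ell/L+1}{\sqrt R}\ \lesssim\ \frac c\Lambda+\frac1{\sqrt{C_\star}\Lambda^3}.
\]
Our choice of constants makes this at most $\eta/2$.

Suppose the lag has not reached zero by time $n$ on the clock of $X$. Then every idle time of $X$ before $n$ lies within an attempt, and an attempt lasts at most $2m$ steps. If there are at least $n/2$ idle times, at least $R$ attempts are completed by time $n$. Together with Step~1, this shows that the lag reaches zero by time $n$ with probability at least $1-\eta$. In that case $X_n=Y_{n+\ell}$.
\end{proof}

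Theorem~\ref{th:window} controls a typical time in the window that starts at $n$, and Theorem~\ref{th:shift} shows that $n$ itself is typical. This gives the main result.

\begin{theorem}[\textbf{Last iterate of every agent}]\label{th:main}
Let $n$ satisfy~\eqref{eq:nlarge}. With probability at least $1-4\eta$, we have $w_{k,n}\in\mathcal M(\epsilon_n)$ simultaneously for all $k$, where
\begin{equation}\label{eq:main}
\epsilon_n^2=\frac C{\eta^2}\left(\delta\theta+\frac{\kappa\Lambda^3}{\mu\sqrt{nm_\star}}\,\min\Big\{\Delta_n,\ \Delta+\frac{\iota\theta n}{m_\star}\Big\}\right).
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:window} with $i_0=n$ and $S=S_n$, and then Theorem~\ref{th:shift}. With probability at least $1-3\eta$, $w_n\in\mathcal M(C\sqrt E/\eta)$, where $E=\delta\theta+\Delta_n/(\mu S_n)$. Since $S_n\ge m_\star$, the last term of~\eqref{eq:height} contributes $O(\delta\theta)$ to $E$. So $E$ is at most a constant times the bracket in~\eqref{eq:main}.

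Let $r=\max_k\|w_{k,n}-w_n\|$. By Lemma~\ref{lem:basic} and~\eqref{eq:small}, $\E r^2\le4\chi\mu\theta/\min_kp_k\le4\theta/\delta$. Hence $\delta r\le2\sqrt{E/\eta}$ with probability at least $1-\eta$. Passing from $w_n$ to $w_{k,n}$ changes the gradient by at most $\delta r$, and the Hessian by at most $\min\{2\delta,\rho r\}\le\sqrt{2\rho\delta r}$. Enlarging $C$ absorbs both changes.
\end{proof}

\section{Comparative Analysis}\label{sec:compare}
\subsection{Step-Size Normalization}
Following~\cite{VS20}, we compare networks at a common value of $\theta$, so that $\mu=\theta/\bs^2$. Then $m_\star=\bs^2\rho^{-2/3}\theta^{-4/3}$ is proportional to $\bs^2$.

For a guarantee at all late times we use the growth condition
\begin{equation}\label{eq:growth}
\|\nabla J(w)\|^2\ge\alpha\big(J(w)-J^o-\Delta\big)\quad\text{for all }w,\text{ for some }\alpha\in(0,\delta].
\end{equation}
It places no restriction on the landscape below the level $J^o+\Delta$. It holds whenever $\sup J-J^o\le\Delta$. For $\Delta$ large enough, it also holds for any Lipschitz loss with a ridge penalty.

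\begin{theorem}[\textbf{Iteration complexity}]\label{th:complexity}
Let $\theta$ be small enough that, in addition to~\eqref{eq:small},
\begin{equation}\label{eq:small2}
C_\star\kappa^2\Lambda^6\theta\le\Delta,\qquad \delta^2\theta\le\lambda_\star^2\Delta .
\end{equation}
Then $\Pr\{w_{k,n}\in\mathcal M(\epsilon)\text{ for all }k\}\ge1-4\eta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $n=\lceil\bs^2\Delta\rho^{-2/3}\theta^{-7/3}\rceil$ and $\epsilon^2=\widetilde O(\kappa\rho^{2/3}\Delta^{1/2}\theta^{5/6})$.
\item[(b)] Condition~\eqref{eq:growth} holds, $\delta\theta\le\alpha\Delta$, $\epsilon^2=C\delta\theta/\eta^2$, and $n$ is any integer with
\[
n\ge n^o\triangleq\kappa^2\Lambda^6\,\bs^2\Delta^2\rho^{2/3}\delta^{-2}\theta^{-8/3}.
\]
\end{enumerate}
Expressing $\theta$ through $\epsilon$ gives~\eqref{eq:rateA} and~\eqref{eq:rateB}, respectively.
\end{theorem}
\begin{proof}
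In case (a), $n=\lceil m_\star\Delta/\theta\rceil$ satisfies~\eqref{eq:nlarge}, and the minimum in~\eqref{eq:main} is $O(\iota\Delta)$. The second term in the bracket is thus $\widetilde O(\kappa\lambda_\star\sqrt{\Delta\theta})$. By~\eqref{eq:small2}, $\delta\theta\le\lambda_\star\sqrt{\Delta\theta}$.

In case (b), relations~\eqref{eq:descent} and~\eqref{eq:growth} give $\Delta_{i+1}\le(1-\frac{\mu\alpha}2)\Delta_i+\frac{\mu\alpha}2\cdot3\Delta$. Hence $\Delta_n\le3\Delta$ for all $n$. We can write $n^o=\kappa^2\Lambda^6m_\star\lambda_\star^2\Delta^2/(\delta\theta)^2$. For $n\ge n^o$, condition~\eqref{eq:small2} then implies~\eqref{eq:nlarge}, and the bracket in~\eqref{eq:main} is at most $4\delta\theta$.
\end{proof}

\subsection{Linear Speedup Under Symmetric Policies}
\begin{theorem}[\textbf{Linear speedup at the last iterate}]\label{th:speedup}
Let $A=A^\T$, $\sigma_k=\sigma$ and $\us_k=\us$. There are constants $\theta_0,c'>0$, depending on $\delta,\rho,G,\Delta,\sigma,\us,\eta$ (and on $\alpha$ in case (b)) but not on the network, such that Theorem~\ref{th:complexity} applies whenever
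\[
\theta\le\theta_0,\qquad K\le c'\gamma\,\theta^{-1/3}.
\]
For fixed problem constants, the iteration counts in cases (a) and (b) are
\[
\widetilde O\Big(\frac1{K\epsilon^{28/5}}\Big)\quad\text{and}\quad\widetilde O\Big(\frac1{K\epsilon^{16/3}}\Big).
\]
They are valid for $K$ up to the order of $\gamma\epsilon^{-4/5}$ and $\gamma\epsilon^{-2/3}$, respectively.
\end{theorem}
\begin{proof}
Here $p_k=1/K$, $\bs^2=\sigma^2/K$ and $\kappa=\sigma^2/\us^2$. Moreover,
\[
\chi\mu\delta=\frac{K^2\theta}{\gamma^2}\cdot\frac{\delta(G+\sigma)^2}{\sigma^4}.
\]
For small $c'$, this is at most both $1/K$ and $\lambda_\star/\delta$. The remaining conditions involve $K$ only through $\iota$, which decreases with $K$. They hold for small $\theta_0$.
\end{proof}

The ratio of $n^o$ to the first-visit bound~\eqref{eq:old} is $\widetilde O(K\theta^{1/3}\tau)$. For $\tau\asymp\sqrt\epsilon$, it tends to zero uniformly over this range of $K$.

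\subsection{Optimal Asymmetric Policies}
Suppose the agents share a cost, so that $p$ can be chosen without changing $J$, and that the graph is undirected and connected. Let $n_k$ be the size of the neighborhood of agent $k$, including $k$. The Metropolis--Hastings rule of~\cite{Sayed14}, proposed for saddle-point escape in~\cite{VS20}, sets
\[
a_{\ell k}=\frac{\sigma_k^2}{\max\{n_k\sigma_k^2,n_\ell\sigma_\ell^2\}}
\]
for neighbors $\ell\neq k$, and puts the remaining weight on $a_{kk}>0$. It satisfies $a_{\ell k}p_k=a_{k\ell}p_\ell$ for $p_k\propto\sigma_k^{-2}$. Theorem~\ref{th:complexity} therefore holds with
\begin{equation}\label{eq:harmonic}
\bs^2=\Big(\sum_k\sigma_k^{-2}\Big)^{-1},\qquad \kappa=\max_k\frac{\sigma_k^2}{\us_k^2}.
\end{equation}
By the Cauchy--Schwarz inequality, no $p$ gives a smaller $\bs^2$. In~\cite{VS20} this rule minimizes an approximation of an upper bound. The next section proves lower bounds proportional to $\bs^2$ for a fusion center with arbitrary weights. For small $\epsilon$ and fixed $\kappa$, the rule thus matches the best such fusion center on every connected graph, up to logarithms.

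\section{A Worst-Case Landscape}
We construct a landscape on which the rates above are attained.

\begin{theorem}[\textbf{Matching lower bounds}]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\epsilon$ be small enough in terms of $\delta,\rho,\Delta$. Take any $K$, any noise levels $\sigma_k>0$, any weights $p$ with $A=p\one^\T$, any step-size $\mu>0$, and any
\[
n\le c\,\bs^2\Delta^{12/5}\rho^{6/5}\epsilon^{-28/5}.
\]
Then there is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:mix}, with $M=2$, $J_k=J$ and $\us_k^2=\sigma_k^2/6$, for which
\[
\Pr\{\|\nabla J(w_{k,n})\|>\epsilon\}\ge\tfrac12 .
\]
If $n\le c\,\bs^2\Delta^2(\rho\delta)^{2/3}\epsilon^{-16/3}$, the problem can also be chosen to satisfy~\eqref{eq:growth} with $\alpha=\delta$.
\end{theorem}

For $p_k\propto\sigma_k^{-2}$, which includes the uniform case, these problems have $\kappa=6$. The bounds then match~\eqref{eq:rateA} and~\eqref{eq:rateB}.

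The landscape is a gently rippled plain followed by a cliff. Anisotropic noise carries the iterate across the ripples at a steady speed, even slightly uphill, and delivers it to the cliff at time $n$. We first work in rescaled variables $z=(x,y)$ and consider
\begin{equation}\label{eq:z}
z_{i+1}=z_i-h\nabla F(z_i)+\sqrt{2h}\,\zeta_{i+1},\qquad z_0=0,\qquad
\zeta_i\sim\mathcal N(0,\Sigma),\quad\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},
\end{equation}
with independent $\zeta_i$ and
\[
F(x,y)=aV(x,y)+f(x),\qquad V(x,y)=\cos x+\cos y+\sin(x+y).
\]

\begin{lemma}[\textbf{Ratchet}]\label{lem:ratchet}
There are absolute constants $a\in(0,1/8]$ and $\beta_0,h_0\in(0,1)$ such that the following hold for $h\le h_0$.
\begin{enumerate}
\item[(i)] If $f'\le\beta_0$ everywhere, there is a martingale $\mathsf M_i$ with $\mathsf M_0=0$, whose increments have conditional variance $O(h)$, such that
\begin{equation}\label{eq:advance}
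x_j-x_i\ge\beta_0(j-i)h-2+\mathsf M_j-\mathsf M_i,\qquad j\ge i .
\end{equation}
\item[(ii)] If $f'$ is a constant in $[0,\beta_0]$, then $\mathrm{Var}(x_j)\lesssim jh$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The operator $\mathcal D=2(\partial_x^2+\partial_x\partial_y+\partial_y^2)$ is invertible on trigonometric polynomials of mean zero. The function $\psi_1=\frac12\sin x-\frac16\cos(x+y)$ solves $\mathcal D\psi_1=\partial_xV$, and
\begin{align*}
\nabla V\cdot\nabla\psi_1={}&\tfrac16\cos y-\tfrac1{12}\cos x+\tfrac13\cos(2x+y)+\tfrac1{12}\cos(x+2y)\\
&-\tfrac14\sin2x+\tfrac16\sin(2x+2y).
\end{align*}
Let $\psi_2$ solve $\mathcal D\psi_2=\nabla V\cdot\nabla\psi_1$. Its terms at frequencies present in $V$ are $\frac1{24}\cos x-\frac1{12}\cos y$. Hence $\nabla V\cdot\nabla\psi_2$ has mean $\frac12(\frac1{24}-\frac1{12})=-\frac1{48}$, and we can solve $\mathcal D\psi_3=\nabla V\cdot\nabla\psi_2+\frac1{48}$. The function $\psi=x+a\psi_1+a^2\psi_2+a^3\psi_3$ satisfies
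\[
\mathcal D\psi-a\nabla V\cdot\nabla\psi=\frac{a^3}{48}-a^4\nabla V\cdot\nabla\psi_3 .
\]
For small $a$ we have $|\psi-x|\le1$, $\partial_x\psi\ge0$ and $\|\nabla\psi\|\le2$. Put $\beta_0=a^3/200$. Since $\psi$ increases in $x$, replacing $f'(x_i)$ by $\beta_0$ in~\eqref{eq:z} can only decrease $\psi(z_{i+1})$. Taylor expansion then gives
\[
\E_i\psi(z_{i+1})-\psi(z_i)\ge h\Big(\frac{a^3}{48}-Ca^4-2\beta_0\Big)-Ch^{3/2}\ge\beta_0h,
\]
provided $a$, and then $h_0$, are small. Take $\mathsf M$ to be the martingale part of $\psi(z_i)$. Its increments have variance $O(h)$ because $\psi$ is Lipschitz.

(ii) Modulo $2\pi$, the sequence $z_i$ is a Markov chain on the torus. Without drift, its law after $j_0=\lceil C/h\rceil$ steps is within $1/8$ of uniform in total variation, from any starting point. The drift has norm $O(a)$. By the chain rule and Pinsker's inequality, it changes this law by $O(a)$, which is at most $1/8$ for small $a$. So the $j_0$-step kernel contracts total variation by a factor $1/2$, and
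\[
\big|\mathrm{Cov}\big(\partial_xV(z_i),\partial_xV(z_{i'})\big)\big|\lesssim2^{-|i-i'|/j_0}.
\]
Thus $h\sum_{i<j}\partial_xV(z_i)$ has variance $O(h^2jj_0)=O(jh)$. The accumulated noise in $x_j$ has variance $4jh$.
\end{proof}

\begin{lemma}[\textbf{Cliff}]\label{lem:cliff}
Let $h\le h_0$, $\varsigma\ge1$ and $T=nh\ge C\sqrt\varsigma$. Put $U=C(\varsigma^2\sqrt T+\varsigma^{5/2})$. There are two functions $F$, each with a $1$-Lipschitz Hessian, with $\|\nabla^2F\|\le C\sqrt\varsigma$, and with $\Pr\{\|\nabla F(z_n)\|>\varsigma\}\ge1/2$. They satisfy, respectively,
\[
\sup F-\inf F\le U\qquad\text{and}\qquad F(0)-\inf F\le C+(U-cT)^+ .
\]
\end{lemma}
\begin{proof}
Take $\beta=0$ for the first function and $\beta=\beta_0$ for the second. The large constants $C_1,C_2,C_3$ are chosen in this order. Let $t_1=C_3(\sqrt T+\sqrt\varsigma)$ and $n_1=n-\lceil t_1/h\rceil$. The hypothesis on $T$ ensures $n_1h\ge T/2$.

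First run the reference chain $z^0$ with $f'\equiv\beta$, and put $x^\star=\E x^0_{n_1}+C_1\sqrt T$. By~\eqref{eq:advance}, $x^\star\ge\beta_0T/2$. With probability at least $0.8$,
\begin{equation}\label{eq:plain}
-C_1\le x_i^0\le x^\star\ \text{ for all }i\le n_1,\qquad x^0_{n_1}\ge x^\star-2C_1\sqrt T .
\end{equation}
Indeed, Lemma~\ref{lem:ratchet}(ii) localizes $x^0_{n_1}$ within $O(\sqrt T)$ of its mean. By~\eqref{eq:advance} and Doob's inequality, earlier iterates exceed $x^0_{n_1}$ by at most $O(\sqrt T)$. The lower bound $-C_1$ follows from~\eqref{eq:advance} and the H\'ajek--R\'enyi inequality for martingales, which gives, for $u>0$,
\[
\Pr\{\exists i:\ |\mathsf M_i|\ge u+\beta_0ih\}\le\sum_{i\ge1}\frac{Ch}{(u+\beta_0ih)^2}\lesssim\frac1u .
\]

Now define $f$ by $f(0)=0$ and
\[
f'=\begin{cases}
\beta&\text{on }[-C_1,\ x^\star],\\
-2\varsigma&\text{on }\mathcal C\triangleq[x^\star+C_2\sqrt\varsigma,\ x^\star+4\varsigma t_1],\\
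0&\text{outside }[-C_1-C_2,\ x^\star+4\varsigma t_1+C_2\sqrt\varsigma],
\end{cases}
\]
with smooth monotone transitions. For large $C_2$ they can be chosen with $|f'''|\le1/2$ and $|f''|\lesssim\sqrt\varsigma$. This gives the smoothness claims. The total descent to the right of $x^\star$ is $O(\varsigma^2t_1)$, and the climb from $0$ to $x^\star$ is $\beta x^\star$. This gives the two bounds on the values of $F$.

On the event~\eqref{eq:plain}, the chain for $F$ agrees with $z^0$ up to time $n_1$. We have $f'\le\beta_0$ and $-\partial_xF\le2\varsigma+1/4$ everywhere. Given the past at time $n_1$, by~\eqref{eq:advance} and Chebyshev's inequality, with probability at least $0.8$,
\[
\beta_0t_1-2-C\sqrt{t_1}\ \le\ x_n-x_{n_1}\ \le\ (2\varsigma+\tfrac14)(t_1+1)+C\sqrt{t_1}.
\]
For large $C_3$ this places $x_n$ in $\mathcal C$, where $|\partial_xF|\ge2\varsigma-1/4>\varsigma$. The overall probability is at least $0.64$.
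\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let the noise of agent $k$ be $\mathcal N(0,\sigma_k^2\Sigma/6)$, independently of $w$. Its fourth moment is $\sigma_k^4$. Since $\Sigma=I+\one\one^\T$, it has an isotropic component with $\us_k^2=\sigma_k^2/6$. All agents hold the same iterate, which follows gradient descent with noise covariance $\mu\theta\Sigma/6$ per step. For small $\epsilon$, the second range of $n$ in the theorem is contained in the first. Let $C_4$ be a large constant, and write $x$ for the first coordinate.

\emph{Case 1: $\theta>C_4\epsilon^2/\delta$ or $\mu\delta\ge2$.} Take $J=\delta x^2/2$, which satisfies~\eqref{eq:growth}, and $x_0=\sqrt{2\Delta/\delta}$. Then $x_n$ is Gaussian, with mean $(1-\mu\delta)^nx_0$ and variance $\frac{\mu\theta}3\sum_{j<n}(1-\mu\delta)^{2j}$. If $\mu\delta\ge2$ or $n\mu\delta\le1/2$, the mean has modulus at least $x_0/2>\epsilon/\delta$. Otherwise the sum is $\gtrsim1/(\mu\delta)$, so $\mathrm{Var}(\delta x_n)\gtrsim\delta\theta>C_4\epsilon^2$. Either way, $|\delta x_n|>\epsilon$ with probability at least $1/2$.

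\emph{Case 2: $\theta\le C_4\epsilon^2/\delta$ and $\mu n\le\Delta/(32\epsilon^2)$.} Take $J=f(x)$ and $x_0=0$. Let $f'=-2\epsilon$ for $|x|\le\Delta/(8\epsilon)$, tapering smoothly to zero at $|x|=\Delta/(4\epsilon)$. Then $\sup J-J^o\le\Delta$, and Assumption~\ref{as:smooth} holds for small $\epsilon$. The drift moves $x$ by at most $\Delta/(16\epsilon)$. The accumulated noise has variance at most $\mu n\theta\lesssim\Delta/\delta$. For small $\epsilon$, the iterate is therefore still on the slope with probability at least $1/2$.

\emph{Case 3: $\theta\le C_4\epsilon^2/\delta$, $\mu\delta<2$ and $\mu n>\Delta/(32\epsilon^2)$.} Put $\vartheta=\theta/12$ and $r=(\vartheta/\rho)^{1/3}$. Take $J(w)=\vartheta F(w/r)$ and $w_0=0$. Then $z_i=w_i/r$ obeys~\eqref{eq:z} with $h=\mu\vartheta/r^2$. The event $\|\nabla J\|>\epsilon$ is the event $\|\nabla F\|>\varsigma$, where
\[
\varsigma=\epsilon\rho^{-1/3}\vartheta^{-2/3},\qquad T=nh=12\,\frac n{\bs^2}\,\rho^{2/3}\vartheta^{4/3}.
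\]
The available height in these units is $\Gamma=\Delta/\vartheta$.

We check the hypotheses of Lemma~\ref{lem:cliff} as $\epsilon\to0$, with constants that may depend on $\delta,\rho,\Delta$. From $\theta=O(\epsilon^2)$ and $\mu\delta<2$ we get $h\to0$ and $\varsigma\to\infty$. The bounds on $\mu n$ and on $n$ give $\theta=\Omega(\epsilon^{18/5})$, so
\[
\varsigma^{5/2}/\Gamma=O(\epsilon^{5/2}\theta^{-2/3})=O(\epsilon^{1/10}).
\]
Also $\varsigma^2T=\epsilon^2\mu n/\vartheta\ge\Gamma/32$, so $\sqrt\varsigma/T\le32\varsigma^{5/2}/\Gamma\to0$. The lemma therefore applies. The resulting $J$ has a $\rho$-Lipschitz Hessian, and $\|\nabla^2J\|\le C\sqrt{\rho\epsilon}\le\delta$.

It remains to check the height. Let $\varrho_1=\varsigma^2\sqrt T/\Gamma$ and $\varrho_2=\varsigma^2/\sqrt T$. If $\varrho_1$ is below a small absolute constant, the first function of Lemma~\ref{lem:cliff} gives $\sup J-J^o\le\Delta$. If $\varrho_2$ is below a small absolute constant, the second gives $J(0)-J^o\le\Delta$. The step-size cancels in the product
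\[
\varrho_1^6\varrho_2\asymp\Big(\frac n{\bs^2}\Big)^{5/2}\frac{\epsilon^{14}}{\Delta^6\rho^3}\le c^{5/2}.
\]
So one of the two is small when $c$ is small, which proves the first claim. In the second range of $n$,
\[
\varrho_1\asymp\frac{\epsilon^2}\Delta\Big(\frac n{\bs^2}\Big)^{1/2}\Big(\frac\theta\rho\Big)^{1/3}\lesssim\sqrt c .
\]
The first function can then be used, and it satisfies~\eqref{eq:growth}.
\end{proof}

The construction also shows that Theorem~\ref{th:complexity}(b) needs a condition such as~\eqref{eq:growth}. For fixed $\theta\asymp\epsilon^2/\delta$, we have $\varrho_2\to0$ as $n\to\infty$. Hence, for every large $n$, some cost that is merely bounded below has $\|\nabla J(w_{k,n})\|>\epsilon$ with probability at least $1/2$.

\end{document}
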